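# On the Trade-Off Between Probability and Cardinality in Query Selection Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A query selection measure (QSM) rates a query by how it splits the probability mass and the number of the remaining hypotheses. For hypotheses that predict every answer, Rodler reduced the common QSMs to seven classes, none superior to another in discrimination power. We ask how a QSM has to weigh probability against cardinality to keep the expected number of queries close to the optimum.

For QSMs that trade the two quantities according to an exchange function $\varphi$, we determine the worst-case ratio on $n$ hypotheses up to constant factors. It is $O(\log n)$ if and only if $cx\le\varphi(x)\le x^\gamma/c$ for some $c,\gamma>0$. Six of the seven classes have ratio $\Theta(n)$. The seventh, expected model change, has ratio $2(\ln n-\ln\ln n)+O(1)$. Minimizing the expected square root of the version space size halves this ratio, and no QSM does better by more than an additive constant.

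## 1 INTRODUCTION

In version space search, an active learner queries an oracle until a single hypothesis is left. The next query is usually chosen by a *query selection measure (QSM)*. Rodler [1] compared many QSMs through a discrimination preference order on queries. On *strong* queries, whose answer every hypothesis predicts, this order is empty, and his QSMs fall into seven unranked equivalence classes. Experiments found no overall winner among them [2]. One class looks only at probabilities, one only at cardinalities, and five mix the two. This raises the question of which mixtures work.

Guarantees are known for individual rules. Balancing the answer probabilities is within a factor $\ln n+1$ of the optimum for a uniform prior [5], and in fact within $O(\log n/\log\log n)$ [6]. For general priors, the explicit bounds we know in the literature are multiples of $\ln(1/p_{\min})$ [4, 8, 9]; see [10] for a recent overview. Rounding small probabilities up to about $1/n^2$ turns these into $O(\log n)$ bounds [3, 6], with leading constant at least 2. The $O(\log n)$-competitive rule of Navidi, Kambadur and Nagarajan [7] is the closest to our subject, since it combines probability and cardinality. These works neither characterize the good QSMs nor determine the best one.

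**Contributions.** Let $L_n:=\ln n-\ln\ln n$. We

**(1)** show that every QSM has worst-case ratio at least $L_n-O(1)$ (Prop. 1),

**(2)** show that six of the seven classes have ratio $\Theta(n)$ (Prop. 2),

**(3)** determine the ratio of every QSM that has an exchange function up to constant factors, and characterize the logarithmic ones (Props. 3 and 4), and

**(4)** determine up to an additive constant the ratio of the seventh class and of a parameterized version of it, which attains $L_n+O(1)$ (Prop. 5).

Thus Slavík's bound $L_n+O(1)$ for greedy set cover [11] is attainable for adaptive identification under arbitrary priors.

## 2 PRELIMINARIES

An *instance* consists of a set $V$ of $n$ hypotheses, a prior $p>0$ and a pool of strong queries. A query is a subset of $V$, and the oracle says whether the target $h\sim p$ belongs to it. Any two hypotheses are separated by some query.

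A *state* is the set $S$ of hypotheses consistent with the answers so far. We write $N:=|S|$, and probabilities in a state are conditioned on $S$. A query is *discriminating (a DQ)* if it splits $S$ into two nonempty *sides*.

A QSM $m$ is a real function of this partition and of the probabilities that does not depend on the names of the hypotheses. The learner asks a DQ maximizing $m$ until $N=1$. Let $T$ be its number of queries. Fix a decision tree of minimal expected depth, let $X=X(h)\le n-1$ be the depth of the target in it, and put $\mathrm{OPT}:=\mathbb E X$.

**Definition 1.** The *worst-case ratio* $\rho_n(m)$ is the supremum of $\mathbb ET/\mathrm{OPT}$ over all instances with $n$ hypotheses and all ways of breaking ties.

Clearly $1\le\rho_n(m)\le n-1$.

**Definition 2.** The *minor side* of a DQ is the side whose probability $x$ and relative cardinality $s$ satisfy $x+s\le1$. If both sides qualify, we take one of least cardinality. The other side is *major*. The pair $(x,s)$ is the *type* of the query.

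A query of type $(x,s)$ eliminates an expected fraction
$$x+s-2xs\in[(x+s)/2,\;x+s]\tag{1}$$
of the state. The seven classes of [1] are represented by the following QSMs.

| QSM | Preferred query |
|---|---|
| ENT | most balanced probabilities |
| SPL | most balanced cardinalities |
| RIO′ | smaller side as small as possible but of size at least $\nu$, then as ENT |
| KL | largest $-s\log_2x-(1-s)\log_2(1-x)$ |
| EMCb | largest expected number of eliminated hypotheses |
| MPS | most probable side consisting of one hypothesis |
| BME | largest side of probability below $1/2$ |

We keep the parameter $\nu$ of RIO′ fixed.

**Example:** Let one hypothesis have probability $0.55$ and nine others $0.05$ each. Testing the first has type $(0.55,0.1)$. Testing five of the others has type $(0.25,0.5)$. ENT prefers the first query and SPL the second. EMCb rates them $5.4$ and $5$. ∎

## 3 WORST-CASE ANALYSIS OF QUERY SELECTION MEASURES

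**A Limit for All QSMs.** We combine the embedding of set cover into decision trees (cf. [12]) with a Slavík-type recursion [11]. Each useful query gets a wasteful twin that no QSM can tell from it.

**Proposition 1.** *Every QSM $m$ satisfies $\rho_n(m)\ge L_n-O(1)$.*

*Proof.* Let $k:=\lceil\ln n\rceil\ge2$. Give $h_0$ probability $1-\varepsilon$, and let $h_1,\dots,h_{n-1}$ share the rest equally. The pool contains the $k$ residue classes of $\{h_1,\dots,h_{n-1}\}$ modulo $k$, and all intervals $\{h_{j-l+1},\dots,h_j\}$ with $1\le l\le\lceil j/k\rceil$. The residue classes identify $h_0$, so $\mathrm{OPT}\le k+\varepsilon n$.

Let the target be $h_0$ and the state $\{h_0,\dots,h_M\}$. Every query contains at most $\lceil M/k\rceil$ members of this state. For intervals with $j>M$, this follows from $\lceil j/k\rceil-(j-M)\le\lceil M/k\rceil$. Hence every DQ ties with an interval ending at $h_M$, and we let the learner ask such an interval.

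The next state has the same form, with $M'+k-1\ge(1-1/k)(M+k-1)$. So $T\ge(k-1)\ln(n/k)$. Letting $\varepsilon\to0$ gives the claim. ∎

**The Seven Classes.** We will use the following *block instance* $\mathcal A(k,r,d)$, where $0\le r\le1/4$, three times. There are $k$ *heavy* hypotheses of probability $(1-\varepsilon)/k$ each. The others are *light*, and $\varepsilon>0$ is sufficiently small.

Put $N_1:=n$. While $N_i\ge4(k+d+1)$, form a block $B_i$ of $\lceil rN_i\rceil+d$ unused light hypotheses and put $N_{i+1}:=N_i-|B_i|$. The pool consists of the blocks and all singletons. Asking the heavy singletons first shows that
$$\mathrm{OPT}\le(k+1)/2+\varepsilon n.\tag{2}$$
For $r>0$, each new block multiplies $N_i+(d+1)/r$ by at least $1-r$. So the number $R$ of blocks satisfies
$$R\ge\Big(\frac1r-1\Big)\ln\frac{rn+d+1}{4r(k+d+1)+d+1}.\tag{3}$$

That ENT suffers under exponentially skewed priors is known [3, 4]. Five further classes fail as well.

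**Proposition 2.** *ENT, SPL, RIO′, KL, MPS and BME have $\rho_n=\Theta(n)$.*

*Proof.* Take $\mathcal A(3,0,d)$ with $d=2$, or with $d=\nu$ for RIO′ with $\nu\ge2$. It has $\Omega(n)$ blocks and $\mathrm{OPT}=O(1)$. Let the target be heavy. SPL, BME and RIO′ ask all blocks before any singleton. KL gives heavy singletons a value of at most 2, and light queries a value of at least $\frac1n\log_2\frac1\varepsilon$. So it removes all light hypotheses first.

For the other cases, give $h_0$ probability $1-\varepsilon$ and let $p(h_j)\propto2^{-j}$ for $j\ge1$. The pool contains the two parity classes of $\{h_1,\dots,h_{n-1}\}$, the pairs $\{h_{2i-1},h_{2i}\}$, and the singletons other than $\{h_0\}$. Then $\mathrm{OPT}\le2+\varepsilon n$.

Let the target be $h_0$. If the first remaining pair starts at $h_j$, its prior mass is $\frac32p(h_j)$, while each parity class retains less than $\frac43p(h_j)$. So ENT asks the pairs in order. MPS, and RIO′ with $\nu=1$, remove $h_1,h_2,\dots$ one at a time while at least four of them remain. ∎

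**Probability Versus Cardinality.** To explain such failures in general, we record which fraction of the hypotheses a QSM values as highly as a probability mass $x$.

**Definition 3.** Let $\varphi:[0,1]\to[0,1]$ be an increasing bijection, extended by $\varphi(x):=x$ for $x>1$. A QSM $m$ has *exchange function* $\varphi$ if there is an integer $C\ge1$ such that, for any DQs $Q,Q'$ of types $(x,s),(x',s')$ in the same state,
$$m(Q)\ge m(Q')\ \Longrightarrow\ \max\{\varphi(Cx),Cs\}\ge\max\{\varphi(x'),s'\}.\tag{4}$$

Every $\varphi$ occurs, namely for $m=\max\{\varphi(x),s\}$. By (1), EMCb has exchange function $\varphi(x)=x$. So does the rule of [7], and for this $\varphi$ the upper bound below is essentially theirs.

**Proposition 3.** *If $m$ has exchange function $\varphi$, then $\rho_n(m)=\Theta(U_n+W_n)$, where*
$$U_n:=\sup_{0<x\le1}\frac{x}{\varphi(x)}\ln\big(1+n\varphi(x)\big),\qquad W_n:=\sup_{0<x\le1}\min\Big\{\ln\frac1x,\;n\varphi(x)\Big\}.$$
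*The implied constants depend only on $C$.*

The term $U_n$ is the cost of undervaluing probability, and $W_n$ is the cost of overvaluing it. Note that $U_n\ge\ln(1+n)$.

*Proof.* *Upper bound.* In a state $S$, let $a$ and $b$ be the largest first and second coordinates among the types of all DQs. Call a hypothesis *dominant* if its probability exceeds $1/2$. Put $\omega:=\max\{a,b\}$ if there is one, and $\omega:=a$ otherwise.

Follow the optimal tree, always taking the major side, or the answer shared by all of $S$ if the query is not a DQ. This path ends with at most one member of $S$. So its length $J$ satisfies $Jb\ge1/2$, and also $Ja\ge1/2$ if no hypothesis is dominant. Thus $J\ge1/(2\omega)$. At most mass $a\le\omega$ leaves the path per query, whence
$$\Pr\big(X\ge1/(2\omega)\mid S\big)\ge1/2.\tag{5}$$

Let $(x,s)$ be the type chosen by the learner. Call the step *regular* if $2C(x+s)\ge\min\{\omega,\varphi(\omega)\}$. Say that $S$ has *level* $i\ge1$ if $2^{-i}<\omega\le2^{1-i}$.

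A regular step at level $i$ eliminates at least one hypothesis. By (1), it eliminates at least $\delta_iN$ in expectation, where $\delta_i:=\min\{2^{-i},\varphi(2^{-i})\}/(4C)$. So it decreases $\ln(1+\delta_iN)$ in expectation by at least
$$\frac{\delta_i\max\{1,\delta_iN\}}{1+\delta_iN}\ge\frac{\delta_i}2 .$$
Once level $i$ has been reached, the expected number of such steps is therefore at most $2\ln(1+\delta_in)/\delta_i=O(2^iU_n)$. The states in which level $i$ is first reached are disjoint. By (5), their total probability is at most $2\Pr(X\ge2^{i-2})$. Summing over $i$ bounds the expected number of regular steps by $O(U_n\,\mathrm{OPT})$.

In an irregular step we have $Cs<\min\{\omega,\varphi(\omega)\}\le\max\{\varphi(a),b\}$. So (4) gives
$$a\le Cx<\omega/2,\qquad b\le\varphi(Cx).$$
In particular $\omega\ne a$, so some $h$ is dominant. Since $a<1/2$, it lies on the major side of every DQ. At the cost of a factor 2, we count only the irregular steps in which $h$ is the target.

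Fix $h$. Put $k:=X(h)$, $\alpha:=\varphi^{-1}(1/(2k))$ and $q:=1-p(h\mid S)$. The minor sides of the queries on the optimal path of $h$ cover $S\setminus\{h\}$. So $a\ge q/k$ and $b\ge1/(2k)$, which gives $x\ge q/(Ck)$ and $q\ge x\ge\alpha/C$.

At each counted step, the nonincreasing quantity $p(S\setminus\{h\})/p(h)$ thus lies in $[\alpha/C,1]$, and the step multiplies it by $1-x/q\le1-1/(Ck)$. So there are at most $1+Ck\ln(C/\alpha)$ such steps. There are also at most $n=2kn\varphi(\alpha)$. Hence their number is $O(k(1+W_n))$, and averaging over $h$ completes the upper bound.

*Lower bound $\Omega(U_n)$.* Fix $x$, and put $f:=\varphi(x)$ and $v:=(x/f)\ln(1+nf)$. By Prop. 1 we may assume that $v\ge K\ln(1+n)$ for a large constant $K=K(C)$. Then $f\le x/K$ and $n\ge K/x$.

Take $\mathcal A(k,4f,2C)$ with $k:=\lceil2C/x\rceil$. Here $rk=O(1)$ and $n\ge8(k+d+1)$, so (3) gives $R=\Omega(\ln(1+nf)/f)$.

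Let the target be heavy, and suppose that $j<R/2$ queries have been asked, all of them light. Let $B_i$ be the first block that retains more than half of its members. Then $i\le j+1$, and the earlier blocks retain at most $j$ members in total. Since $N_i\ge R-j>j$, we get $N\le N_i+j<2N_i$.

So $B_i$ retains more than $2fN_i+C>fN+C$ members. Its relative cardinality exceeds $\max\{\varphi(C/k),C/N\}$, and by (4) the learner does not choose a heavy singleton. Hence $T\ge R/2$, and (2) gives a ratio of $\Omega(R/k)=\Omega(v)$.

*Lower bound $\Omega(W_n)$.* Fix $x$, and put $f:=\varphi(x)$, $v:=\min\{\ln(1/x),nf\}$ and $d:=6C$. By Prop. 1 we may assume that $v\ge2\ln(4n)+8d^2$. Let $k:=\lceil d/f\rceil$, so that $d\le k\le2dn/v\le n$.

Put $p(h_j):=e^{-j/k}/(4k)$ for $1\le j<n$, and give $h_0$ the remaining mass, which is at least $3/4$. Arrange $h_1,\dots,h_{n-1}$ in *rows* of $d$ consecutive hypotheses, the last possibly shorter, and in *columns*, the residue classes modulo $k$. Rows and columns form the pool. Asking all columns and then the rows in order identifies $h_j$ within $k+j$ queries. So $\mathrm{OPT}\le2k$.

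Let the target be $h_0$, and put $R:=\lfloor\min\{n,kv\}/(2d)\rfloor=\Omega(kv)$. Suppose that fewer than $R$ queries have been asked, all of them rows, and that the first unasked row starts at $h_j$. This row has prior mass at least $dp(h_j)/e>2Cp(h_j)$. Moreover, $p(h_j)\ge e^{-v/2}/(4n)\ge e^{-v}\ge x$.

Each column retains prior mass less than $2p(h_j)$. Since $N\ge n/2$, its relative cardinality is at most $4/k<f/C$. All these sets are minor sides, so by (4) no column is chosen. Hence $T\ge R$, and the ratio is $\Omega(v)$. ∎

**Proposition 4.** *A QSM with exchange function $\varphi$ has $\rho_n=O(\log n)$ if and only if there are $c,\gamma>0$ with $cx\le\varphi(x)\le x^\gamma/c$ for all $x\in(0,1]$.*

*Proof.* Fixing $x$ and letting $n\to\infty$ shows that $U_n=O(\log n)$ forces $x/\varphi(x)$ to be bounded. The converse is immediate.

If $\varphi(x)\le x^\gamma/c$, then $n\varphi(x)\ge1$ implies $\ln(1/x)\le\ln(n/c)/\gamma$. So $W_n=O(\log n)$. Conversely, let $W_n\le K\ln n$ for all $n\ge2$. For small $x$, take $n:=\lfloor x^{-1/(2K)}\rfloor$. Then $\ln(1/x)>K\ln n$, so $\varphi(x)\le K(\ln n)/n=O(x^{1/(4K)})$. ∎

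So undervaluing probability by any unbounded factor destroys the logarithmic guarantee, whereas overvaluing it polynomially does not.

**Example:** The QSM $\max\{x^\gamma,s\}$ has ratio $\Theta(\log n)$ for $0<\gamma\le1$, and $\Theta(n^{1-1/\gamma})$ for $\gamma>1$. The exchange function $1/\ln(e/x)$ gives $\Theta(\sqrt n)$. ∎

**Improved Versions of EMCb.** We now look for the best QSM among the logarithmic ones.

**Definition 4.** For $0<z\le1$, let $\mathrm{EMCb}_z(Q):=\mathbb E[N^z-N'^{\,z}\mid S]$, where $N'$ is the size of the state after $Q$ has been answered.

Thus $\mathrm{EMCb}_1=\mathrm{EMCb}$.

**Proposition 5.** *For every fixed $z\in(0,1]$,*
$$\rho_n(\mathrm{EMCb}_z)=\max\{1,2z\}\,L_n+O(1).$$
*Hence $\mathrm{EMCb}_z$ is optimal among all QSMs, up to an additive constant, exactly if $z\le1/2$.*

The proof needs two preparations. For $w,\sigma\in[0,1]$, define
$$\beta(\sigma):=1-\sqrt{1-\sigma},\qquad G(w,\sigma):=\max_{0\le t\le\beta(\sigma)}(2tw-t^2)=w^2-\big((w-\beta(\sigma))^+\big)^2 .$$
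Then $G(1,1)=1$, $G(w,0)=0$ and $2\beta(\sigma)=\sigma+\beta(\sigma)^2$. Also $0\le\partial G/\partial\sigma=(w-\beta)^+/(1-\beta)\le w$, so $0\le G(w,\sigma)\le w\sigma$.

Fix a state $S$. For $Y\subseteq S$, write $G(Y):=G(p(Y\mid S),|Y|/N)$. For a query $Q$, put $g(Q):=2\,\mathbb E[1-\sqrt{N'/N}\mid S]$. The next statement bounds the progress that $Q$ can make on any subset by its value on the whole state.

**Proposition 6.** *For all $Y\subseteq S$ and all queries $Q$,*
$$G(Y)-G(Y\cap Q)-G(Y\setminus Q)\le p(Y\mid S)\,g(Q).$$

*Proof.* By symmetry, let $Q\cap S$ have relative cardinality $s\le1/2$. Let $(w,\sigma)$ and $(y,\tau)$ be the probability and relative cardinality of $Y$ and of $Y\cap Q$. Then $0\le s-\tau\le1-\sigma$.

As $s\le1/2$, the value $g(Q)$ is nondecreasing in $p(Q\mid S)$, which is at least $y$. Therefore
$$g(Q)\ge2y(1-\sqrt s)+(1-y)\big(s+\beta(s)^2\big).$$
Taking $t=\beta(\tau)$ gives $G(y,\tau)\ge y\tau-(1-y)\beta(\tau)^2$. Since $\beta(\tau)\le\beta(s)$ and $G(y,\tau)\ge wG(y,\tau)$, it suffices to prove
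$$F(y):=w\big[2y(1-\sqrt s)+(1-y)s+y\tau\big]+G(w-y,\sigma-\tau)-G(w,\sigma)\ge0 .$$
We do so for all $y\in[0,w]$, keeping the other variables fixed.

We have $F(0)\ge ws-w\tau\ge0$, and $F$ is affine on $[0,y_0]$, where $y_0:=(w-\beta(\sigma-\tau))^+$. So we may assume $y\ge y_0$, in which case $G(w-y,\sigma-\tau)=(w-y)^2$. With $\bar w:=1-w$ and $D:=(w-\beta(\sigma))^+$,
$$F(y)=y^2-2wy\sqrt s+w(1-y)s+wy\tau+D^2 .$$

If $y\le\bar w$, then $F(y)\ge(y-w\sqrt s)^2\ge0$.

Otherwise $\bar w<y\le w$. Using $s-\tau\le1-\sigma\le(\bar w+D)^2$, we get
$$F(y)=\bar wy^2+w(y-\sqrt s)^2-wy(s-\tau)+D^2\ \ge\ \bar wy^2+D^2-wy(\bar w+D)^2 .$$
For $\bar w=0$ this is nonnegative. For $\bar w>0$, minimizing over $D$ yields
$$F(y)\ge\bar wy^2-\frac{wy\bar w^2}{1-wy}=\frac{\bar wy}{1-wy}\big[y(1-wy)-w\bar w\big].$$
The bracket is concave in $y$. It equals $\bar w^3$ at $y=\bar w$ and $w^2\bar w$ at $y=w$, so it is nonnegative. ∎

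From now on, let $\kappa:=\min\{z,1/2\}$.

**Proposition 7.** *Let $u$ be the largest $\mathrm{EMCb}_z$-value in a state $S$ with $N\ge2$, and put $\xi:=uX/\kappa$. For every $M>0$,*
$$\mathbb E[\min\{\xi,M\}\mid S]+N^z\Pr(\xi>M\mid S)\ge N^z(1-1/N).$$

*Proof.* On $[0,1]$ we have $1-t^z\ge2\kappa(1-\sqrt t)$. So $g(Q)\le u/(\kappa N^z)$ for every query.

Cut the optimal tree at depth $l:=\lfloor\kappa M/u\rfloor$. At each inner node, apply Prop. 6 to the members of $S$ that reach it, and sum. The root has $G=1$. The original leaves contribute at most $1/N$ in total, and the cut nodes at most $\Pr(X>l\mid S)$. Hence
$$1-\frac1N-\Pr(X>l\mid S)\le\frac u{\kappa N^z}\,\mathbb E[\min\{X,l\}\mid S].$$
Since $X>l$ holds exactly if $\xi>M$, the claim follows. ∎

*Proof of Prop. 5.* *Lower bound.* By Prop. 1 it suffices to show $\rho_n\ge2zL_n-O(1)$. For large $n$, take $\mathcal A(k,1/(zk),2)$ with $k:=\lceil\ln n\rceil$ and a heavy target. Suppose that only blocks have been asked, and let $B_i$ be the first unasked one. Then $N\le N_i$.

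Put $\Delta:=N^z-(N-1)^z$. Every singleton has value at most $\Delta+N^z/k$. As $\varepsilon\to0$, the value of $B_i$ tends to
$$N^z-(N-|B_i|)^z\ge\Delta+zN^{z-1}(|B_i|-1)>\Delta+N^z/k .$$
So all blocks are asked. By (3), there are at least $(zk-1)(\ln(n/k)-O(1))$ of them. Dividing by (2) gives the bound.

*Upper bound.* As in set cover analyses and in [8], we charge queries according to the value at which they are chosen. Let $n\ge3$.

*Step 1: a bound for one state.* Every DQ eliminates a hypothesis, so $u\ge zN^{z-1}$. For $z<1$, this means that $\theta(u):=(z/u)^{z/(1-z)}\le N^z$. Prop. 7 with $M=\theta/4$ then gives $\Pr(\xi>\theta/4\mid S)\ge1/4$. Therefore
$$\mathbb E\big[\xi\,\mathbf 1\{\xi\le\theta/4\}\mid S\big]\le\theta\Pr(\xi>\theta/4\mid S).$$
For $z=1$ we put $\theta:=0$, and this holds trivially. Combining it with Prop. 7 for $M=n^z$, we obtain $N^z-1\le\mathbb E[\psi\mid S]$, where
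$$\psi:=\xi\,\mathbf 1\{\theta/4<\xi\le n^z\}+\theta\,\mathbf 1\{\xi>\theta/4\}+2n^z\,\mathbf 1\{\xi>n^z\}.\tag{6}$$

*Step 2: summation over the session.* Index the quantities of the successive states by $t=0,\dots,T-1$, and let $N_T=1$. Put $v_t:=\min_{i\le t}u_i$ and $\lambda_t:=1/v_t-1/v_{t-1}\ge0$, where $1/v_{-1}:=0$. The number $\lambda_t$ is known before query $t$ is answered, and $\lambda_t>0$ implies $u_t=v_t$. Summation by parts gives
$$\mathbb ET=\mathbb E\sum_t\frac{N_t^z-N_{t+1}^z}{u_t}\le\mathbb E\sum_t\lambda_t(N_t^z-1)\le\mathbb E\sum_t\lambda_t\psi_t.\tag{7}$$

*Step 3: the charge of one target.* Fix the target, and hence $X$. The condition $\xi>n^z$ means $u>u_+:=\kappa n^z/X$. For $z<1$, the condition $\xi>\theta/4$ means $u>u_-:=z^z(\kappa/(4X))^{1-z}$, and we have $\theta(u_-)/u_-=4X/\kappa$. For $z=1$ we always have $u\ge1$, and we put $u_-:=1/2$. In both cases $u_+/u_-\le4(n/X)^z$.

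For any $c>0$, the $\lambda_t$ with $v_t>c$ sum to at most $1/c$. Since $\theta$ is nonincreasing, the last two terms of (6) contribute at most $4X/\kappa+2X/\kappa$ to $\sum_t\lambda_t\psi_t$.

The first term contributes $(X/\kappa)\sum(1-v_t/v_{t-1})$, summed over the consecutive times with $u_-<v_t\le u_+$. The first summand is at most 1. The others equal $1-e^{-\delta_t}$, where the numbers $\delta_t:=\ln(v_{t-1}/v_t)$ sum to at most $z\ln(n/X)+2$.

For $0\le\eta<1$, maximizing over $\delta$ shows that $1-e^{-\delta}\le(1-\eta)\delta+\eta^2$. Choose $\eta:=\sqrt{\kappa/(X\ln n)}$. Then
$$\sum_t\lambda_t\psi_t\le\frac X\kappa\Big[(1-\eta)\,z\ln\frac nX+9\Big]+\frac T{\ln n}.$$
With $\zeta:=(\ln n)/X$, we have
$$(1-\eta)\ln\frac nX=L_n+\big(\ln\zeta-\sqrt{\kappa\zeta}\,\big)+\eta\ln X\le L_n+O(1),$$
uniformly in $X\ge1$. Substituting into (7) gives
$$\Big(1-\frac1{\ln n}\Big)\mathbb ET\le\Big(\frac z\kappa L_n+O(1)\Big)\mathrm{OPT}.$$
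Since $z/\kappa=\max\{1,2z\}$, the claim follows. ∎

## 4 CONCLUSIONS

Worst-case query cost separates the QSM classes that discrimination power leaves unranked. Only EMCb has a sublinear ratio. Replacing the expected size of the version space by the expected square root of its size makes it optimal among all QSMs up to an additive constant. More generally, an exchange function between probability and cardinality determines the ratio of a QSM up to constant factors.

These results assume strong binary queries of equal cost and a fully known version space. They do not cover hypotheses that leave answers unpredicted, or RIO′ with a parameter that changes during the session.
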